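# A Phase Transition in the Huber Threshold for Robust Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how small the threshold of the Huber function must be for robust matrix completion to be stable against arbitrary noise. Let $\lambda$ be the ratio of the threshold to the nuclear norm penalty, and let $m$ be the expected number of outliers in a row. For a sparsely observed $n\times n$ matrix of bounded rank and incoherence, and for $\lambda=m^{-a}$ with $1/2<a<1$, the worst-case error is shown to be $n^{\max(3/2-2a,\,0)+o(1)}$ times the oracle error. Thus exact recovery begins at $\lambda\approx m^{-1/2}$, but stability begins only at $\lambda\approx m^{-3/4}$. At a small fixed contamination rate, the threshold recommended by Wong and Lee loses a factor $n^{1/2+o(1)}$, even for matrices of rank one. A smaller threshold reduces this factor to order $\sqrt{\mu r}$, where $r$ is the rank and $\mu$ the incoherence, and this order is sharp.

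*Keywords: adversarial noise, Huber function, principal component pursuit, stable recovery, tuning parameter*

*Running title: The Huber Threshold in Matrix Completion*

## 1 Introduction

Robust matrix completion seeks a low rank matrix from a few of its entries, when all of them may be noisy and some are grossly wrong. Wong and Lee (2017) estimate the matrix by minimizing a Huber loss with threshold $c$ plus $\gamma$ times the nuclear norm. They recommend $c=\gamma/\sqrt{np}$, where $p$ is the proportion of observed entries. The reason is their stability theorem, which bounds the error by a multiple of $\sqrt{n/p}\,\delta$ for every noise matrix of Frobenius norm at most $\delta$. This is $\sqrt n$ times the oracle error $\delta/\sqrt p$ of Candès and Plan (2010).

Dimension factors of this kind also appear in Candès and Plan (2010), without outliers, and in Zhou et al. (2010), without missing entries. Krahmer and Stöger (2021) show that the factor in the former work is essentially attained by certain feasible points, but these points need not be minimizers. For random noise, sharper bounds are available; see Klopp et al. (2017), Elsener and van de Geer (2018) and Chen et al. (2021). For a general noise matrix, Kelner et al. (2023) lose only a factor $r^{1.5+o(1)}$, using a different algorithm and allowing no outliers.

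The ratio $c/\gamma=1/\sqrt{np}$ is inherited from the noiseless theory of principal component pursuit (Candès et al., 2011; see also Chen et al., 2013). Hsu et al. (2011) analyze an interval of ratios for fully observed matrices, with an outlier fraction of order $1/(\mu r)$ in each row and column. To our knowledge, it has not been asked how the worst-case error of the minimizer actually depends on this ratio.

The main contribution of this paper is to answer that question under sparse sampling. We determine the exact power of $n$ by which noise is amplified, and find that it vanishes when $c/\gamma$ falls to $m^{-3/4}$. Above this value the outliers carry diffuse noise into a single row, whatever their signs and sizes. Below it we obtain a bound with no dimension factor and no condition number. That bound allows any fixed outlier fraction below one half, and outlier values chosen after their locations are known.

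Section 2 sets up the problem and Section 3 states the results. Section 4 gives concluding remarks, and the proofs are in the appendix.

## 2 Huber Matrix Completion and Its Noise Amplification

Let $L_0=U\Sigma V^\top$ be the compact singular value decomposition of a fixed $n\times n$ matrix of rank $r\ge1$. Writing $U_i$ for the $i$th row of $U$, we assume only
$$\max_i\|U_i\|^2\le k/n,\qquad \max_j\|V_j\|^2\le k/n,\qquad k:=\mu r. \tag{1}$$
Each entry is observed independently with probability $p$. Each observed entry is independently an outlier with probability $\tau\le\tau_0$, where $\tau_0\in(0,1/2)$ is fixed. The observed set is $\Omega_{\rm obs}=\Omega\cup\Gamma$, with outliers $\Omega$ and clean entries $\Gamma$. Put
$$d=np,\qquad m=\tau np .$$
The data are the observed entries of $X=L_0+S_0+Z$, where $S_0$ vanishes outside $\Omega$ and $Z$ vanishes outside $\Omega_{\rm obs}$. Both may depend on $\Omega$ and $\Gamma$ in any way.

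The Huber estimator minimizes
$$\frac12\sum_{(i,j)\in\Omega_{\rm obs}}\rho_c(X_{ij}-L_{ij})+\gamma\|L\|_*, \tag{2}$$
where $\rho_c(x)=x^2$ for $|x|\le c$ and $\rho_c(x)=c(2|x|-c)$ otherwise. Let $\mathcal P_\Lambda$ keep the entries in a set $\Lambda$, and let $\|\cdot\|_1$ be the entrywise norm. By Proposition 2 of Wong and Lee (2017), minimizing (2) amounts to minimizing $\frac12\|\mathcal P_{\Omega_{\rm obs}}(X-L-S)\|_F^2+\gamma\|L\|_*+c\|S\|_1$. Their stability theorem concerns the constrained form, with $\lambda=c/\gamma$:
$$\underset{L,S}{\text{minimize}}\ \ \|L\|_*+\lambda\|S\|_1\quad\text{subject to}\quad\|\mathcal P_{\Omega_{\rm obs}}(X-L-S)\|_F\le\delta. \tag{3}$$
We define the *amplification factor*
$$\kappa=\sup\frac{\|\hat L-L_0\|_F}{\delta/\sqrt p}. \tag{4}$$
The supremum is over all $\delta>0$, all $Z$ with $\|Z\|_F\le\delta$, and all solutions $(\hat L,\hat S)$ of (3). The bound of Wong and Lee reads $\kappa=O(\sqrt n)$ at $\lambda=d^{-1/2}$. We do not use it. Chen et al. (2021) note that its proof requires $p$ of constant order and random outlier signs.

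Every solution of (3) has a certificate $G$ with
$$G\in\partial\|\hat L\|_*\cap\lambda\,\partial\|\hat S\|_1,\qquad G=\mathcal P_{\Omega_{\rm obs}}G. \tag{5}$$
Conversely, suppose that (5) holds and that the residual $R=\mathcal P_{\Omega_{\rm obs}}(X-\hat L-\hat S)$ equals $\gamma G$ with $\gamma>0$. Then $\hat L$ minimizes (2), and $(\hat L,\hat S)$ solves (3) with $\delta=\|R\|_F$.

Throughout, $C$ denotes constants that depend only on $\tau_0$, and $C_0$ is a sufficiently large such constant. "With high probability" means with probability $1-O(n^{-10})$.

## 3 Theoretical Properties

### 3.1 The phase transition

The ratio $\lambda$ cannot be much larger than $m^{-1/2}$. Indeed, if $S_0$ has support $\Omega$ and $\kappa<\infty$, then $\hat S$ is nonzero on all of $\Omega$ for small $\delta$. Hence $|G_{ij}|=\lambda$ there. The rows of $G$ have norm at most one, so no row can contain more than $\lambda^{-2}$ outliers. Our first theorem describes what happens below this limit.

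**Theorem 1 (Phase Transition).** *Fix $a\in[1/2,1)$. Let $n\to\infty$ with $\mu r$ bounded, $m/\log n\to\infty$ and $np=n^{o(1)}$. Suppose $\lambda=m^{-a+o(1)}$ and $\lambda\le1/(C_0\sqrt m)$. Then, with probability tending to one, uniformly over all $S_0$ with support exactly $\Omega$,*
$$\kappa=n^{\max(3/2-2a,\ 0)+o(1)} .$$

The proof is in Appendices A.2 and A.4. For the noise constructed there, (3) has a unique solution, so the lower bound does not depend on how ties are broken.

Taking $a=1/(2-2b)$ gives the behavior of the recommended threshold.

**Corollary 1.** *Under the assumptions of Theorem 1 on $\mu r$, $m$ and $np$, let $\lambda=1/\sqrt{np}$ and $\tau=(np)^{-b+o(1)}\le C_0^{-2}$, where $0\le b<1/2$. Then, in the same sense,*
$$\kappa=n^{\max\{(1-3b)/(2-2b),\ 0\}+o(1)} .$$

For a small fixed $\tau$, the factor $\sqrt n$ is therefore attained up to $n^{o(1)}$, for every such $L_0$ and $S_0$. A power of $n$ is lost as soon as the contamination rate is polynomially larger than $(np)^{-1/3}$.

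### 3.2 Stable recovery without a dimension factor

The next result is not asymptotic and does not require sparse sampling.

**Theorem 2 (Stable Recovery).** *Suppose $m\ge C_0k^2\log n$, $d\ge C_0k^4$ and*
$$C_0k/d\le\lambda\le1/(C_0m^{3/4}).$$
*Then, with high probability, for all $S_0$ vanishing outside $\Omega$,*
$$\kappa\le C\big(\sqrt{\lambda d}+\lambda d^{7/8}\big).$$

The proof is in Appendix A.2. Since $S_0$ may vanish on part of $\Omega$, the case $\tau=\tau_0$ covers all smaller rates. Consequently, if $np$ exceeds a large multiple of $(\mu r)^4+(\mu r)^2\log n$, then for every $\tau\in[0,\tau_0]$,
$$\frac c\gamma=\frac{C_0\,\mu r}{np}\qquad\text{gives}\qquad\|\hat L-L_0\|_F\le C\sqrt{\frac{\mu r}{p}}\;\delta . \tag{6}$$
The proof uses only (5) and $\|Z-R\|_F\le2\delta$. So the same bounds hold for (2) with any $\gamma$, on taking $\delta=\|Z\|_F+c\,|\Omega_{\rm obs}|^{1/2}$.

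For bounded $\mu$, the factor in (6) is $r^{1/2}$, against $r^{1.5+o(1)}$ in Kelner et al. (2023). Their method needs fewer samples when $r$ is large. The following theorem, proved in Appendix A.5, shows that the factor in (6) cannot be reduced.

**Theorem 3 (Sharpness).** *Let $\tau=\tau_0$, $k\ge C_0$, $m\ge C_0k^2\log n$ and $C_0k/d\le\lambda\le1/(C_0\sqrt m)$. There is a rank one $L_0$ obeying (1) such that, with high probability, $\kappa\ge\sqrt k/C$ for all $S_0$ with support exactly $\Omega$.*

### 3.3 The origin of the exponent 3/4

The following picture is informal, but it guides both proofs. Regard rows and columns as vertices and outliers as edges. By (5), each coordinate of a singular vector of $\hat L$ is a $G$-weighted sum over its neighbors, and outlier edges have weight $\pm\lambda$. A coordinate can thus be $\lambda m$ times larger than those of its neighbors.

Now move one level toward the root of a tree of outliers. There are $m$ times fewer vertices, and their coordinates are $\lambda m$ times larger. The sum of squares is multiplied by $\lambda^2m$, and the sum of fourth powers by $\lambda^4m^3$. The first number governs exact recovery. The second governs stability, because a squared matrix entry is a product of four coordinates.

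## 4 Concluding remarks

The thresholds that give exact recovery from noiseless data are not equally stable. Under sparse sampling there is a second transition at $c/\gamma\approx m^{-3/4}$, and at a fixed contamination rate the customary threshold lies on its unstable side. The choice (6) removes the dimension factor and requires no change to the algorithms that minimize (2).

The exact exponent is established only for bounded $\mu r$ and $np=n^{o(1)}$, and we make no claim about it for constant $p$. The harmful noise is small and is tailored to the outliers, so the lower bounds do not conflict with results for random noise. Lastly, we do not know whether (6) requires $np$ to be as large as $(\mu r)^4$.

## A Technical Details

We write $\|W\|$ for the spectral norm and $\|W\|_\infty$ for the largest absolute entry. The symbol $\|B\|_{\alpha,2}$ denotes the $\ell_\alpha$ norm of the vector of Euclidean row norms of $B$. The tangent space of $(U,V)$ is $T=\{UQ^\top+Q'V^\top\}$, so that $\mathcal P_{T^\perp}Y=(I-UU^\top)Y(I-VV^\top)$.

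If $\|W\|\le b_2$ and all rows and columns of $W$ have $\ell_1$ norm at most $b_1$, then
$$\|WB\|_{\alpha,2}\le b_2\,(b_1/b_2)^{|2/\alpha-1|}\,\|B\|_{\alpha,2},\qquad1\le\alpha<\infty. \tag{7}$$
For a single column $B$ this is the Riesz–Thorin theorem. In general, apply that case to $Bg$ with $g$ standard Gaussian and average the $\alpha$th powers.

### A.1 A uniform sampling inequality

The following lemma uses symmetrization and contraction, a standard device for Lipschitz losses over nuclear norm balls (Srebro and Shraibman, 2005; Elsener and van de Geer, 2018). A related bound on $T$ alone appears in Gong et al. (2026).

**Lemma 1.** *Let $n_1,n_2\le n$, and let $\Lambda$ contain each element of $[n_1]\times[n_2]$ independently with probability $q$. Fix $U,V$ with orthonormal columns obeying (1), and let $t\ge\max(nq,\log n)$. Let $\mathcal W_t$ consist of the matrices $W$ whose rows and columns have $\ell_1$ norm at most $t$ and which satisfy*
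$$\|W\|\le\sqrt t,\qquad\|WV\|_{\infty,2},\ \|W^\top U\|_{\infty,2}\le\sqrt{tk\log n/n}.$$
*With high probability, for all $Y$,*
$$\big|\,\|\mathcal P_\Lambda Y\|_1-q\|Y\|_1\big|\le C\max_{W\in\mathcal W_t}\langle W,Y\rangle. \tag{8}$$
*Moreover, every $W\in\mathcal W_t$ satisfies*
$$\langle W,Y\rangle\le\sqrt t\,\|\mathcal P_{T^\perp}Y\|_*+\frac{3k\sqrt{t\log n}}{n}\|Y\|_1. \tag{9}$$

*Proof.* Let $\mathcal N$ be the norm with unit ball $\mathcal W_t$. Let $\Phi$ be the supremum of the left side of (8) over the dual unit ball. Let $\Xi$ have independent random signs on $\Lambda$ and zeros elsewhere.

For random signs $\epsilon_i$, a bounded set of vectors $y$ and a convex increasing $\phi$, the contraction theorem (Ledoux and Talagrand, 1991, Theorem 4.12) gives
$$E\phi\Big(\tfrac12\sup_y\Big|\sum_i\epsilon_i|y_i|\Big|\Big)\le E\phi\Big(\sup_y\Big|\sum_i\epsilon_iy_i\Big|\Big).$$
Together with symmetrization, this yields $E\Phi^{2\ell}\le4^{2\ell}E\,\mathcal N(\Xi)^{2\ell}$. We take $\ell=\lceil5\log n\rceil$.

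Condition on $\Lambda$, and let $\Delta$ be its largest number of elements in a row or column. Bandeira and van Handel (2016, Proposition 2.1, Lemma 2.2 and the proof of Corollary 3.2) show that
$$(E\|\Xi\|^{2\ell})^{1/2\ell}\le(2n)^{1/2\ell}\big(2\sqrt{\Delta+\ell}+2\sqrt{2\ell}\big).$$
By the Khintchine–Kahane inequality, each row norm of $\Xi V$ or $\Xi^\top U$ has $L^{2\ell}$ norm at most $C\sqrt{\ell\Delta k/n}$. The maximum over rows costs a factor $(2n)^{1/2\ell}\le C$. Finally, $(E\Delta^{2\ell})^{1/2\ell}\le Ct$ by Chernoff's bound. Hence $(E\Phi^{2\ell})^{1/2\ell}\le C$, and Markov's inequality gives (8).

For (9), note that every entry of $\mathcal P_TW=WVV^\top+UU^\top W-UU^\top WVV^\top$ is at most $3k\sqrt{t\log n}/n$ in absolute value. ∎

### A.2 Proofs of Theorem 2 and the upper bound in Theorem 1

Both follow from one proposition. Its proof reads (5) one row at a time.

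**Proposition 1.** *Let $0\le\nu\le1/2$, $\beta=3/4-\nu/2$ and $K_0=\min(\lambda d,d^{1-\beta})$. Suppose $m\ge C_0k^{2+2\nu}\log n$, $\lambda m^\beta\le1/C_0$ and $K_0\ge C_0k$. With high probability the following hold for all $S_0$ vanishing outside $\Omega$.*

*(a) $\kappa\le C\sqrt{kn}\,\lambda d/K_0$.*

*(b) If $K_0\ge C_0kd^\nu$, then $\kappa\le C\sqrt k\,n^\nu\lambda d/\sqrt{K_0}$. For $\nu=0$ the factor $\sqrt k$ may be omitted.*

*Proof.* Define $s\in[1,2]$ by $1/s=1/2+\nu$, so that $\beta=1-1/(2s)$. For a small constant $\varepsilon_0$, put
$$\theta=\min\{1,\varepsilon_0/(\lambda d^\beta)\},\qquad K=\lambda\theta d\in[\varepsilon_0K_0,K_0].$$
The constants $C$ below do not depend on $\varepsilon_0$ or $C_0$. We fix $\varepsilon_0$ first and $C_0$ afterwards, so it suffices to prove the bounds with $K$ in place of $K_0$. Since $\lambda m^\beta\le\varepsilon_0/2$, we have $\theta\ge\min(1,2\tau^\beta)\ge2\tau$. In particular $\lambda m\le K$.

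Apply Lemma 1 to $\Gamma$ with $t=d$ and to $\Omega$ with $t=m$. As $\theta(1-\tau)-\tau\ge\theta(1/2-\tau_0)$, for every $Y$ there is a $W\in C\lambda(\theta\mathcal W_d+\mathcal W_m)$ with
$$\lambda\theta\|\mathcal P_\Gamma Y\|_1-\lambda\|\mathcal P_\Omega Y\|_1\ge\frac{K}{Cn}\|Y\|_1-\langle W,Y\rangle. \tag{10}$$
We have $\lambda(\theta d^\beta+m^\beta)\le2\varepsilon_0$ and $\lambda(\theta\sqrt d+\sqrt m)\le2\min(\varepsilon_0,K/\sqrt m)$. With (7), these give
$$\|WB\|_{2s,2}\le C\varepsilon_0\|B\|_{2s,2},\quad\|WB\|_{s,2}\le Cd^\nu\|B\|_{s,2},\quad\|WV\|_{\infty,2}\le CK\sqrt{\frac{k\log n}{nm}}. \tag{11}$$
We also work on the event that no row or column has more than $2d$ observations.

*Step 1: a global bound.* Put $H=\hat L-L_0$, $N=\mathcal P_{T^\perp}H$ and $E=Z-R$, so that $\|E\|_F\le2\delta$. On $\Gamma$ we have $H+\hat S=E$, and (5) gives
$$G_{ij}H_{ij}=G_{ij}E_{ij}-\lambda|\hat S_{ij}|\le2\lambda|E_{ij}|-\lambda|H_{ij}|.$$
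On $\Omega$ we have $G_{ij}H_{ij}\le\lambda|H_{ij}|$. Therefore each row satisfies
$$(GH^\top)_{ii}\le z_i-\lambda\theta\sum_{j:(i,j)\in\Gamma}|H_{ij}|+\lambda\sum_{j:(i,j)\in\Omega}|H_{ij}|, \tag{12}$$
where $z_i=2\lambda\sum_j|E_{ij}|$ and $\|z\|_2\le C\lambda\sqrt d\,\delta$.

By convexity,
$$\langle G,H\rangle\ge\|\hat L\|_*-\|L_0\|_*\ge\langle UV^\top,H\rangle+\|N\|_*\ge\|N\|_*-\frac kn\|H\|_1.$$
Summing (12) and using (10) and (9), we obtain
$$\|N\|_*+\frac K{Cn}\|H\|_1\le\|z\|_1+C\varepsilon_0\|N\|_*+\Big(\frac kn+\frac{CKk}n\sqrt{\frac{\log n}m}\Big)\|H\|_1 .$$
The hypotheses allow the last two terms to be absorbed, so
$$\|N\|_*+\frac Kn\|H\|_1\le C\lambda\sqrt{nd}\,\delta. \tag{13}$$
Since $\|\mathcal P_TH\|_F\le2\sqrt{k/n}\,\|H\|_1$ and $K\le\sqrt n$, part (a) follows.

*Step 2: an identity for each row.* Write the singular value decomposition of $\hat L$ as $\hat U\hat\Sigma\hat V^\top$, and set $P=UU^\top$. Then $N=AB^\top$ with
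$$A=(I-P)\hat U\hat\Sigma^{1/2},\qquad B=(I-VV^\top)\hat V\hat\Sigma^{1/2}.$$
Let $x_i=\|A_i\|^2$ and $x'_j=\|B_j\|^2$. Let $h$ and $h'$ list the $\ell_1$ norms of the rows and of the columns of $H$.

With $Q=(I-P)HV$ and $Q'=H^\top U$, we have $H=N+QV^\top+UQ'^\top$. The rows of $P$ have $\ell_1$ norm at most $\sqrt k$, so (1) and (7) give
$$\|Q\|_{s,2}\le2k^\nu\sqrt{k/n}\,\|h\|_s,\qquad\|Q'\|_{s,2}\le\sqrt{k/n}\,\|h'\|_s. \tag{14}$$

By (5), $G\hat V=\hat U$. Also $L_0^\top(I-P)=0$. Hence $(I-P)GH^\top(I-P)=AA^\top$, that is,
$$GH^\top=AA^\top+GH^\top P+PGH^\top(I-P).$$
Taking diagonal entries and using $\|G\|\le1$, we find $(GH^\top)_{ii}=x_i+g_i$, where
$$|g_i|\le\sqrt{k/n}\,\big(\|(GQ')_i\|+\|Q_i\|+\|N_i\|\big).$$
The rows and columns of $G$ have $\ell_1$ norm at most $\sqrt{2d}$. So (7), (14) and $k\le d$ imply
$$\|g\|_s\le Cd^\nu\frac kn(\|h\|_s+\|h'\|_s)+n^\nu\sqrt{k/n}\,\|N\|_F. \tag{15}$$

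*Step 3: a weighted sum.* Let $w\ge0$ have norm at most one in the dual of $\ell_s$, and put $Y=\operatorname{diag}(w)H$. Multiply (12) by $w_i$, sum over $i$, and use (10):
$$\Big\langle w,\ x+\frac K{Cn}h\Big\rangle\le\|z\|_s+\|g\|_s+\langle W,Y\rangle.$$
By Hölder's inequality, (11) and (14),
$$\begin{aligned}\langle W,Y\rangle&=\sum_iw_i\big\{\langle A_i,(WB)_i\rangle+\langle Q_i,(WV)_i\rangle+\langle U_i,(WQ')_i\rangle\big\}\\&\le C\varepsilon_0\sqrt{\|x\|_s\|x'\|_s}+\frac{CK}n\,k^{1+\nu}\sqrt{\frac{\log n}m}\,\|h\|_s+Cd^\nu\frac kn\|h'\|_s .\end{aligned}$$
Take the supremum over $w$, insert (15), and add the corresponding inequality for columns. Under the hypotheses of (b), all terms on the right involving $x,x',h,h'$ can be absorbed. This leaves
$$\Psi:=\|x\|_s+\|x'\|_s+\frac Kn(\|h\|_s+\|h'\|_s)\le Cn^\nu\big(\lambda\sqrt d\,\delta+\sqrt{k/n}\,\|N\|_F\big). \tag{16}$$

*Step 4: the Frobenius norm.* Since $|N_{ij}|\le(x_i+x'_j)/2$ and $s\le2$,
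$$\|N\|_F^2=\langle N,H\rangle\le\tfrac12\big(\langle x,h\rangle+\langle x',h'\rangle\big)\le\frac nK\Psi^2.$$
Also $\|\mathcal P_TH\|_F^2\le\frac kn(\|h\|_2^2+\|h'\|_2^2)\le\frac nK\Psi^2$, because $k\le K$. Thus (16) gives
$$\|H\|_F\le Cn^\nu\Big(\frac{\lambda d}{\sqrt K}\,\frac\delta{\sqrt p}+\sqrt{\frac kK}\,\|N\|_F\Big).$$
If $\nu=0$, the last term is absorbed. Otherwise we use $\|N\|_F\le C\lambda d\,\delta/\sqrt p$, which follows from (13). ∎

*Proof of Theorem 2.* This is part (b) with $\nu=0$ and $K_0=\min(\lambda d,d^{1/4})$, after enlarging $C_0$. ∎

*Proof of the upper bound in Theorem 1.* For $a=1/2$, use part (a) with $\nu=1/2$ and recall that $d=n^{o(1)}$. For $a>1/2$, take any $\nu$ with $\max(3/2-2a,0)<\nu<1-a$. Then $\beta<a$, so $\lambda m^\beta\to0$. Moreover $\lambda d\ge d^{1-a-o(1)}$ and $1-\beta>\nu$, so $K_0/d^\nu\to\infty$. Part (b) gives $\kappa\le n^{\nu+o(1)}$. ∎

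### A.3 Two lemmas on certificates

Dual certificates are usually built to show that $L_0$ is optimal, as in Candès et al. (2011). We build one for a wrong matrix.

Keep each element of $\Gamma$ independently with probability $2\tau$, and call the resulting set $\Gamma'$. Fix $\vartheta<1$ with $2(1-\tau_0)\vartheta>1$. If $m\ge C_0k^2\log n$, then Lemma 1 shows that, with high probability,
$$\vartheta\|\mathcal P_{\Gamma'}Y\|_1-\|\mathcal P_\Omega Y\|_1\ge b_1\|Y\|_1-b_2\|\mathcal P_{T^\perp}Y\|_*\quad\text{for all }Y, \tag{17}$$
with $b_1=m/(Cn)$ and $b_2=C\sqrt m$.

**Lemma 2.** *Suppose two disjoint sets $\Omega,\Gamma'$ and a tangent space $T$ satisfy (17). Let $\sigma$ be any sign pattern on $\Omega$, and let $\|M\|_\infty\le\lambda b_1$. Then there is a $G$ vanishing outside $\Omega\cup\Gamma'$ such that*
$$G=\lambda\sigma\text{ on }\Omega,\qquad|G_{ij}|\le\vartheta\lambda\text{ on }\Gamma',\qquad G-M\in T^\perp,\qquad\|G-M\|\le\lambda b_2.$$

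*Proof.* Consider the compact convex set of differences $G-W$, where $G$ has the stated support and first two properties, $W\in T^\perp$ and $\|W\|\le\lambda b_2$. Its support function is
$$\lambda\big(\langle\sigma,Y\rangle+\vartheta\|\mathcal P_{\Gamma'}Y\|_1+b_2\|\mathcal P_{T^\perp}Y\|_*\big)\ge\lambda b_1\|Y\|_1\ge\langle M,Y\rangle .$$
Hence the set contains $M$. ∎

**Lemma 3.** *Let $\hat L=L_0+H$, and let $G\in\partial\|\hat L\|_*$ have at most $8|\Omega|$ nonzero entries, all in $\Omega_{\rm obs}$. Suppose $\|G\|_\infty\le\lambda$ and $G=\lambda\operatorname{sgn}S_0$ on $\Omega\neq\emptyset$. Let $\Theta\subset\Gamma$ and $\delta>0$ satisfy*
$$\delta\ge16\|\mathcal P_{\Gamma\setminus\Theta}H\|_F,\qquad\|H\|_F+\delta<\min_{(i,j)\in\Omega}|(S_0)_{ij}|,$$
*and suppose that $G_{ij}=-\lambda$ and $H_{ij}>\delta/\sqrt{|\Omega|}$ on $\Theta$. Then, for some $Z$ with $\|Z\|_F\le\delta$, there is a solution $(\hat L,\hat S)$ of (3).*

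*Proof.* Put
$$\gamma=\delta/\|G\|_F,\qquad Z=\mathcal P_{\Gamma\setminus\Theta}(H+\gamma G),\qquad\hat S=S_0-\mathcal P_{\Omega\cup\Theta}(H+\gamma G).$$
We have $\|\mathcal P_\Gamma G\|_F\le\sqrt{7/8}\,\|G\|_F\le\frac{15}{16}\|G\|_F$, so $\|Z\|_F\le\delta$. The residual equals $\gamma G$ and has norm $\delta$. On $\Omega$ the signs of $\hat S$ and $S_0$ agree. On $\Theta$ we have $\hat S_{ij}<0$, since $\gamma\lambda\le\delta/\sqrt{|\Omega|}$. Thus (5) holds. ∎

### A.4 Proof of the lower bound in Theorem 1

Fix $\varepsilon\in(0,1/4)$ and let $n$ be large. Here $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$ and on the bound for $k$, but never on $S_0$. Put $\sigma=\operatorname{sgn}S_0$.

An extreme point of $\{u\in[-1,1]^n:U^\top u=0\}$ has at least $n-r$ coordinates equal to $\pm1$. So there are fixed unit vectors $\bar u\perp U$ and $\bar v\perp V$ with entries at most $\sqrt{2/n}$ in absolute value. Put $\bar U=[U,\bar u]$ and $\bar V=[V,\bar v]$.

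*Step 1: the graph.* Form the bipartite graph on rows and columns whose edges are $\Omega\cup\Gamma'$ and all observed entries of row 1. Call row 1 the root, and let $\mathcal V_s$ be the set of vertices at distance $s$ from it. The neighbors of $x\in\mathcal V_s$ are its *parents* in $\mathcal V_{s-1}$ and its *children* in $\mathcal V_{s+1}$. A child is *private* if it has only one parent. Let
$$\ell=\lfloor(1-2\varepsilon)\log n/\log m\rfloor,\qquad D=\lceil8/\varepsilon\rceil.$$
Call $\mathcal V_0\cup\dots\cup\mathcal V_\ell$ the *interior*. Let $\mathcal I$ and $\mathcal J$ be the remaining, *exterior*, rows and columns. The following hold with probability $1-o(1)$.

**(G1)** Every vertex has at least $3m/4$ edges in $\Omega$ and at most $4m$ in $\Omega\cup\Gamma'$, and the root has at most $2d$ edges. This is Chernoff's bound. It follows that $|\mathcal V_s|\le2d(4m)^s$, and that the interior has at most $4d(4m)^\ell\le n^{1-\varepsilon}$ vertices.

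**(G2)** Every vertex of $\mathcal V_1,\dots,\mathcal V_{\ell+1}$ has at most $D$ parents, and every interior vertex has at most $D$ children that are not private.

To see this, fix $1\le s\le\ell$, reveal the edges at $\mathcal V_0,\dots,\mathcal V_{s-1}$, and suppose $|\mathcal V_s|\le n^{1-\varepsilon}$. The edges from $\mathcal V_s$ to unreached vertices are independent and have probability at most $3m/n$. Each count in question is then a sum of independent indicators with mean at most $9m^2n^{-\varepsilon}\le n^{-\varepsilon/2}$. It reaches $D$ with probability at most $n^{-4}$, and a union bound applies.

**(G3)** Inequality (17) holds for the tangent space of $(\bar U,\bar V)$. It also holds on the block $\mathcal I\times\mathcal J$, for the tangent space $T_e$ determined by the restrictions of $\bar U$ to $\mathcal I$ and of $\bar V$ to $\mathcal J$. Indeed, finding $\mathcal I$ and $\mathcal J$ reveals no entry of this block, and the two restrictions have Gram matrices $I+o(1)$.

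**(G4)** The indicator matrix of those edges of $\Omega\cup\Gamma'$ that meet the interior has spectral norm at most $C\sqrt m$. For this, apply (8) with $t=3m$ to $Y=yy'^\top$, where $y,y'$ are unit vectors and one of them is supported in the interior. It gives $\|\mathcal P_{\Omega\cup\Gamma'}Y\|_1\le3mn^{-\varepsilon/2}+C\sqrt m$.

For the last property, define
$$\rho=\lambda m/(4D),\qquad h_s=\rho^{\ell-s}/\sqrt n .$$
Let $\bar w_x=h_s$ for $x\in\mathcal V_s$ with $s\le\ell$, and $\bar w_x=2\sqrt{(k+2)/n}$ in the exterior. We have $\rho\to\infty$, $\lambda\rho\le1$ and $\rho^2\le m$. Hence
$$\sum_{s\le\ell}|\mathcal V_s|h_s^2\le4d(4m)^\ell/n\le n^{-\varepsilon}, \tag{18}$$
and $\|\bar w\|=O(1)$.

**(G5)** The sum of $\bar w_x^2\bar w_y^2$ over the pairs $(x,y)\in\Gamma\setminus\Gamma'$ outside row 1 is at most $p\log n$. Given the graph, each pair belongs to this set with probability at most $p$, so this is Markov's inequality.

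The rest of the proof is deterministic.

*Step 2: the form of the estimate.* Let $v$ be the first column of $V$. For $t>0$, write $L_0+te_1v^\top=U_t\Sigma_tV^\top$, where $U_t$ has orthonormal columns and $\Sigma_t$ is positive definite. Outside row 1, $U_t$ equals $U\Sigma\Sigma_t^{-1}$. Take $t$ so small that $\|U_t-U\|$ and $\|\Sigma\Sigma_t^{-1}-I\|$ are at most $1/n$, and define $\eta$ by
$$t=\eta\,h_0h_2\sqrt{n/k}. \tag{19}$$
We will find unit vectors $u'\perp U_t$ and $v'\perp V$ and set
$$\hat L=L_0+te_1v^\top+\eta u'v'^\top,\qquad\hat U=[U_t,u'],\qquad\hat V=[V,v'].$$
For a vertex $x$, let $F_x\in\mathbb R^{r+1}$ be the corresponding row of $\hat U$ or $\hat V$, and let $w_x$ be its last coordinate. Define $\bar F_x$ in the same way from $\bar U,\bar V$. Viewing $G$ as edge weights, the equations $G\hat V=\hat U$ and $G^\top\hat U=\hat V$ become
$$\sum_yG_{xy}F_y=F_x\qquad\text{for every vertex }x. \tag{20}$$
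We set $G=\lambda\sigma$ on $\Omega$. Among clean edges meeting the interior, only $\Gamma'$-edges to private children will receive nonzero weights. These weights will be at most $\vartheta\lambda$ in absolute value.

For an interior $x$, such weights can make $\sum_{y\text{ private child of }x}G_{xy}\bar F_y$ equal to any prescribed vector of norm $O(n^{-1/2})$. To verify this for a row $x$, apply (G3) to $Y=e_x(\bar V\zeta)^\top$, which lies in the tangent space. By (G2), the support function of the set of attainable sums is at least
$$\lambda\big(b_1\|\bar V\zeta\|_1-2D\|\bar V\zeta\|_\infty\big).$$
Since $\|\bar V\zeta\|_1\ge\sqrt{n/(k+2)}\,\|\zeta\|$, that set contains a centered ball with radius of order $\lambda m/\sqrt n$, and $\lambda m\to\infty$. Columns are treated alike.

The first $r$ coordinates of every $F_y$ are already known and are $O(n^{-1/2})$. Away from the root they equal those of $\bar F_y$, up to the factor $\Sigma\Sigma_t^{-1}$ on rows. Working outward from the root, we can therefore choose the weights so that the first $r$ coordinates of (20) hold on $\mathcal V_0,\dots,\mathcal V_{\ell-1}$.

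*Step 3: the last coordinate in the interior.* Give the root the value $w=h_0$. Give each column $j$ with $(1,j)\in\Gamma$ the value
$$w_j=-h_2\sqrt{n/k}\;v_j. \tag{21}$$
Now take $x\in\mathcal V_s$, for $s=0,\dots,\ell-1$ in turn. At least $m/2$ private children $y$ are joined to $x$ by outlier edges. Give them the values $w_y=\sigma_{xy}\omega_x$, and give the value zero to all other children not covered by (21). Choose $\omega_x$ so that the last coordinate of (20) holds at $x$.

We claim that $|w_y|\le h_s$ on $\mathcal V_s$. The values (21) are at most $h_2$ in absolute value, and at the root
$$|\omega_x|\le\frac{2(h_0+4m\lambda h_2)}{\lambda m}=\Big(\frac1{2D}+\frac8\rho\Big)h_1\le h_1.$$
For $s\ge1$, by induction,
$$|\omega_x|\le\frac{2(h_s+D\lambda h_{s-1})}{\lambda m}=\Big(\frac1{2D}+\frac{\lambda^2m}{8D}\Big)h_{s+1}\le h_{s+1}.$$

*Step 4: the last coordinate in the exterior.* On $\mathcal I$, let $u'$ agree with $\bar U\alpha$, where $\alpha=(\alpha',\alpha'')\in\mathbb R^r\times\mathbb R$. By (G1) and (18), the condition $U_t^\top u'=0$ reads
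$$(I+o(1))\alpha'+o(1)\alpha''=o(1).$$
This defines $\alpha'$ as an affine function of $\alpha''$ with coefficients $o(1)$. Then $\|u'\|^2=\alpha''^2+o(1)$ uniformly on $[1/2,2]$, so some $\alpha''=1+o(1)$ makes $u'$ a unit vector. Define $v'$ on $\mathcal J$ in the same way.

Now $\hat U$ and $\hat V$ have orthonormal columns, and $|w_x|\le\bar w_x$ everywhere. Their exterior rows are those of $\bar U$ and $\bar V$ multiplied by matrices $I+o(1)$. Their interior rows form matrices of norm $o(1)$.

Since $\lambda h_{\ell-1}\le n^{-1/2}$, the device of Step 2 also applies at each $x\in\mathcal V_\ell$, now in all $r+1$ coordinates. After this, (20) holds throughout the interior. Let $G^{\rm in}$ collect the weights on edges that meet the interior. By (G4), $\|G^{\rm in}\|\le C\lambda\sqrt m$.

*Step 5: the exterior block.* Put
$$A=\hat U-G^{\rm in}\hat V,\qquad B=\hat V-(G^{\rm in})^\top\hat U.$$
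Their interior rows vanish, and by (G2) their exterior rows are $O(n^{-1/2})$. Let $U_e,V_e$ be $\hat U,\hat V$ with the interior rows replaced by zeros. Then
$$U_e^\top A=I-\hat U^\top G^{\rm in}\hat V=B^\top V_e .$$
With $^+$ denoting the pseudoinverse, it follows that
$$M=AV_e^++(U_e^+)^\top\big(B^\top-U_e^\top AV_e^+\big)$$
is supported on $\mathcal I\times\mathcal J$ and satisfies $M\hat V=A$, $M^\top\hat U=B$ and $\|M\|_\infty=O(1/n)$. Let $\hat T$ be the tangent space of $(\hat U,\hat V)$. Because $\|U_e-\hat U\|$ and $\|V_e-\hat V\|$ are $o(1)$, we also have $\|\mathcal P_{\hat T^\perp}M\|=o(1)$.

As $\lambda m\to\infty$, Lemma 2 applies to $M$ and $T_e$ on the exterior block. Call the resulting matrix $G^{\rm ex}$, and set $G=G^{\rm in}+G^{\rm ex}$. Then (20) holds at every vertex, and
$$\|\mathcal P_{\hat T^\perp}G\|\le\|G^{\rm in}\|+\|G^{\rm ex}-M\|+o(1)\le C\lambda\sqrt m+o(1)<1 .$$
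Since $\hat L=\hat U\operatorname{diag}(\Sigma_t,\eta)\hat V^\top$, we conclude that $G\in\partial\|\hat L\|_*$.

*Step 6: noise and error.* We bound $H=te_1v^\top+\eta u'v'^\top$ on $\Gamma$ in four parts.

- On the clean entries of row 1, $H$ vanishes by (19) and (21).
- On a $\Gamma'$-edge from $\mathcal V_s$ to $\mathcal V_{s+1}$ with $1\le s<\ell$, the child has value zero, so $H$ vanishes.
- On the other $\Gamma'$-edges, both values are $O(n^{-1/2})$. These edges contribute $O(\eta^2m/n)$ to $\|\mathcal P_\Gamma H\|_F^2$.
- The remaining clean entries contribute at most $\eta^2p\log n$, by (G5).

Thus Lemma 3 applies with $\Theta=\emptyset$ and $\delta=16\eta\sqrt{2p\log n}$, once $t$ is small enough in terms of $S_0$. Since $v'\perp v$, we have $\|H\|_F\ge\max(t,\eta)$. By (19),
$$\kappa\ge\frac{\max\{\rho^{2\ell-2}/\sqrt{nk},\ 1\}}{16\sqrt{2\log n}} .$$
Finally, $\rho^{2\ell-2}=n^{2(1-a)(1-2\varepsilon)+o(1)}$. As $\varepsilon$ is arbitrary, the lower bound follows.

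It remains to justify the uniqueness asserted in Section 3.1. Every feasible pair satisfies
$$\|L\|_*+\lambda\|S\|_1\ge\langle G,L+S\rangle\ge\langle G,X\rangle-\delta\|G\|_F,$$
and $(\hat L,\hat S)$ gives equality. Any other solution therefore has the same residual. It has $S=0$ outside $\Omega$, and $L$ of the form $\hat UQ\hat V^\top$. The exterior block of $L-\hat L$ then lies in $T_e$ and vanishes on $\Gamma'$, so it is zero by (17). As $U_e$ and $V_e$ have full column rank, $L=\hat L$ and hence $S=\hat S$. ∎

### A.5 Proof of Theorem 3

Let $b$ be a large constant, with $C_0\ge b^2$. Let $u$ have all entries equal to $n^{-1/2}$. Let $v$ be the unit vector proportional to $1$ on a set $\mathcal J_0$ of $\lceil n/k\rceil$ columns and to $b/k$ elsewhere. Then
$$\sqrt{\frac k{3n}}\le v_j\le\sqrt{\frac kn}\ \text{ on }\mathcal J_0,\qquad v_j\le\frac b{\sqrt{nk}}\ \text{ elsewhere},\qquad\|v\|_1\ge\frac b4\sqrt{\frac nk}.$$
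So $L_0=uv^\top$ obeys (1).

Put $\Theta=\Gamma\cap(\{1\}\times\mathcal J_0)$. With high probability, (17) holds, row 1 has at most $2d$ observations, and
$$|\Theta|\le4d/k,\qquad|\Omega|\ge nm/2,\qquad|\Omega\cup\Gamma'\cup\Theta|\le8|\Omega|.$$
In particular $\sum_{(1,j)\in\Theta}v_j\le16p\|v\|_1/b$.

Write the first row of an arbitrary $Y$ as $\alpha v+y$ with $y\perp v$. Then
$$\|y\|\le\|\mathcal P_{T^\perp}Y\|_*+\|Y\|_1/n,\qquad|\alpha|\,\|v\|_1\le\|Y\|_1+\sqrt n\,\|y\|.$$
Hence
$$\|\mathcal P_\Theta Y\|_1\le\frac{16p}b|\alpha|\,\|v\|_1+2\sqrt d\,\|y\|\le C\Big(\frac1b+\frac1{\sqrt d}\Big)p\|Y\|_1+C\sqrt d\,\|\mathcal P_{T^\perp}Y\|_* .$$
Recall that $m=\tau_0d$. For $b$ and $C_0$ large, (17) therefore remains true, with another constant $C$, for the sets $\Omega\cup\Theta$ and $\Gamma'\setminus\Theta$.

Let $\hat L=(u+te_1)v^\top$, with left singular vector $u_t$ and tangent space $T_t$. Since $\|\mathcal P_{T_t^\perp}Y-\mathcal P_{T^\perp}Y\|_*=O(t)\|Y\|_1$, for small $t>0$ we may also replace $T$ by $T_t$.

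Apply Lemma 2 with $M=u_tv^\top$, which has $\|M\|_\infty\le2\sqrt k/n$. Use the signs of $S_0$ on $\Omega$ and the sign $-1$ on $\Theta$. Since $\lambda b_2<1$, the resulting $G$ lies in $\partial\|\hat L\|_*$.

For $H=te_1v^\top$ we have $\|\mathcal P_{\Gamma\setminus\Theta}H\|_F\le tb\sqrt{2p/k}$, so we take $\delta=16tb\sqrt{2p/k}$. On $\Theta$,
$$H_{ij}\ge t\sqrt{k/(3n)}>\delta/\sqrt{|\Omega|}.$$
Lemma 3 now applies for small $t$, and gives $\kappa\ge t\sqrt p/\delta=\sqrt k/(16\sqrt2\,b)$. ∎
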